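# On Strategy Logic and Subgame Perfect Equilibria in Concurrent Timed Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a concurrent timed game, the players propose dated transitions and the earliest one is executed, ties being broken by a fixed priority. We consider pure strategies with perfect recall, and monadic second-order objectives that may measure time before a given horizon. These include all ω-regular objectives. We prove that model checking Strategy Logic on such games is many-one equivalent to the monadic theory of the time order. It is therefore decidable over rational time and undecidable over real time. Over real time, it remains decidable on turn-based games, while the constrained existence of a subgame perfect equilibrium (SPE) and rational synthesis against SPEs remain decidable on concurrent games. Constrained existence is EXPTIME-complete for Boolean combinations of reachability, Büchi and time-divergence conditions.

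**Keywords:** concurrent timed games · Strategy Logic · subgame perfect equilibria · rational synthesis · monadic theory of order

## 1 Introduction

**Games.** A system whose components have their own goals raises many questions. One may look for a Nash equilibrium (NE), for a subgame perfect equilibrium (SPE), or for a controller that is correct whenever its environment plays an equilibrium. The last question is called *rational synthesis* [15]. *Strategy Logic* [9, 19] expresses all of them by quantifying over strategies. On finite games it is decidable, so that a single theorem covers all these solution concepts.

**Timed games.** In the usual games on timed automata [1, 2], the players race: each chooses a transition and a delay, and the shortest delay wins. Equilibria in timed games have been studied one concept at a time, through a finite abstraction by clock regions. This was done for NEs by Bouyer, Brenguier and Markey [4], and for SPEs by Brihaye and Goeminne [5]. The latter prove that constrained existence is EXPTIME-complete for turn-based reachability games. They suggest extensions to time-bounded objectives, to ω-regular objectives and to the treatment of Zeno plays.

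This leads us to ask whether there is also a single theorem for timed games. The answer depends on whether dates are rational or real numbers, a choice that regions cannot detect.

**Main contributions and organization of the paper.** Throughout, strategies are pure and have perfect recall of the executed transitions, and ties are broken by a fixed priority. Objectives are monadic second-order (MSO) properties of infinite plays. They may compare dates with full precision, provided that these dates lie before a horizon given in the input. Plays may go on past the horizon, and they may be Zeno. We prove the following.

1. Model checking Strategy Logic on concurrent timed games is many-one equivalent to the MSO theory of the time order (Theorem 3). It is **decidable over the rationals** and **undecidable over the reals**. Undecidability holds for a fixed game with two players, one clock and no Zeno play.
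2. On turn-based games, every sentence has the same truth value over both domains. The whole logic is thus decidable on these games over the reals (Theorem 4).
3. On concurrent games, constrained existence of an SPE and rational synthesis against SPEs have the same answer over both domains. They are thus decidable over the reals (Theorem 5).
4. For Boolean combinations of reachability, Büchi and time-divergence conditions, constrained existence is EXPTIME-complete on concurrent games (Theorem 6).

These results include the three extensions suggested in [5].

Section 3 shows how to reason about a tree in which some edges are replaced by ordered families of copies. Section 4 describes a timed game by a finitely branching tree with a decidable MSO theory. This tree plays the role of the region graph. Section 5 derives the four results. The longer proofs are in the appendix.

**Related works.** Timed alternating-time logics are decidable [6, 12], but they do not keep a strategy fixed while comparing several of its outcomes. The logic of [3] does not have strategy variables either. To our knowledge, the decidability of Strategy Logic on concurrent timed games had not been settled over either domain, even with untimed objectives.

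The closest results for metric objectives are those of Jenkins, Ouaknine, Rabinovich and Worrell [13, 14], who solve two-player zero-sum games with MSO winning conditions over bounded time. We take from them and from [21] the idea of stacking unit intervals. Representing strategies by sets of nodes is classical [16], and so is defining unfoldings inside iterated structures [10].

The zero-sum game of Section 5.2 combines the Prover game of Meunier [18], recently developed in [7], with the suspect players of [4]. Rational synthesis against SPEs on finite turn-based games is solved in [8].

## 2 Preliminaries

**Monadic logic.** Set quantifiers range over all subsets. The *iteration* $\mathcal M^*$ of a relational structure $\mathcal M$ has as universe the finite sequences of elements of $\mathcal M$. It carries the child relation $\{(z,za)\}$, the *clone* predicate $\{zaa\}$ and, for each relation $R$ of $\mathcal M$, the relation $\{(za_1,\dots,za_r)\mid (a_1,\dots,a_r)\in R\}$. We use the following known results.

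- **(K1)** From an MSO sentence $\varphi$ one can compute $\varphi'$ such that, for all $\mathcal M$, we have $\mathcal M^*\models\varphi$ iff $\mathcal M\models\varphi'$ (Muchnik's theorem [26]).
- **(K2)** An MSO sentence about disjoint unions $\mathcal M_1\uplus\mathcal M_2$ is effectively equivalent to a Boolean combination of sentences about $\mathcal M_1$ and sentences about $\mathcal M_2$ [24].
- **(K3)** MSO sentences translate effectively into Büchi automata and deterministic parity automata on infinite words, and into parity automata on labeled trees of fixed finite arity [22, 25].
- **(K4)** Parity games with finitely many priorities on arbitrary graphs are determined. Each player has one positional strategy that wins from his whole winning region [27].
- **(K5)** The MSO theory of $(\mathbb Q,<)$ is decidable [22]. That of $(\mathbb R,<)$ is undecidable [11, 24].

**Concurrent timed games.** The *time domain* $\mathbb T$ is $\mathbb Q_{\ge0}$ or $\mathbb R_{\ge0}$. We write $D_{\mathbb T}$ for the linear order $(0,1)\cap\mathbb T$, which is isomorphic to $(\mathbb Q,<)$ or to $(\mathbb R,<)$.

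*Arenas and plays.* An *arena* $\mathcal A$ has finite sets of locations, clocks, edges $E$ and players $\Pi$, and an initial location. Each edge has a source, a target, a guard, a set of clocks to reset, and an owner in $\Pi$. A guard is a conjunction of comparisons between a clock and a natural number written in binary. The set $E$ is totally ordered by *priority*.

A *timed word* is a finite or infinite sequence of *events* $(e_1,t_1)(e_2,t_2)\dots$ in $E\times\mathbb T$, with $0=t_0\le t_1\le t_2\le\cdots$. The value of a clock is the time since its last reset, or since date $0$ if it was never reset. A timed word is a *run* if its edges form a path from the initial location and each guard holds when its edge is taken. A *play* is an infinite run. As in [5], we assume that every finite run can be extended. This is a property of the region graph, so it does not depend on $\mathbb T$.

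*Moves.* A *move* of Player $i$ after a finite run $h$ is an event $a=(e,t)$ such that $i$ owns $e$ and $ha$ is a run. Player $i$ is *active* at $h$ if he has a move. Moves are ordered by date and then by priority, and we write $\prec$ for this order.

A *proposal* $\bar m$ consists of one move $m_i$ for each active player, and the move $\min\bar m$ is executed. Waiting without acting can be modeled by a self-loop. The arena is *turn-based* if edges with the same source have the same owner.

*Strategies and outcomes.* A *strategy* $\sigma_i$ assigns a move of Player $i$ to each finite run at which he is active. For a profile $\sigma=(\sigma_i)_{i\in\Pi}$, the play that begins with $h$ and then follows $\sigma$ is denoted by $\langle\sigma\rangle_h$. A *history* is a finite prefix of some $\langle\sigma\rangle_\varepsilon$.

**Definition 1 (Objective).** An *objective with horizon* $N\in\mathbb N$, $N\ge1$, is a set of infinite timed words defined by an MSO sentence over their positions. Besides set membership, the atoms are $\alpha<\beta$, "position $\alpha$ carries edge $e$", and

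$$t_\alpha<N\wedge t_\alpha\bowtie n,\qquad\qquad t_\alpha<N\wedge t_\beta<N\wedge t_\beta-t_\alpha\bowtie n,$$

where $n\in\mathbb N$ and ${\bowtie}\in\{<,=\}$.

Finitely many objectives can always be given a common horizon. Every ω-regular condition on edges is an objective.

*Remark 1.* Time divergence can be made a Büchi condition in the usual way. Add a clock $c$ and split each edge into two copies that are adjacent in priority. The first requires $c<1$. The second requires $c\ge1$ and resets $c$. The runs and the order of moves are unchanged up to renaming, and time diverges iff second copies occur infinitely often.

**Strategy Logic.** Each variable ranges over the strategies of one player, and $\bar x$ denotes a tuple with one variable per player. The formulas are

$$\varphi::= e\mid\Omega(\bar x)\mid\neg\varphi\mid\varphi\vee\varphi\mid\exists x\,\varphi\mid \mathsf X_{\bar x}\varphi\mid\varphi\,\mathsf U_{\bar x}\,\varphi ,$$

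where $e$ is an edge and $\Omega$ is an objective. A formula is evaluated at a finite run $h$, under an assignment of its variables. The atom $e$ says that $e$ is the last edge of $h$. The atom $\Omega(\bar x)$ says that $\langle\bar x\rangle_h\in\Omega$. The operators $\mathsf X_{\bar x}$, $\mathsf U_{\bar x}$ and the derived $\mathsf G_{\bar x}$ are "next", "until" and "always" along $\langle\bar x\rangle_h$, starting from $h$. Sentences are evaluated at $\varepsilon$.

This is the usual logic, with bindings written as subscripts and with objectives as additional atoms. Time is measured only by guards and objectives.

**Subgame perfect equilibria.** Give each player an objective $\Omega_i$. The *gain profile* $\mathrm g(\rho)\in\{0,1\}^\Pi$ records which objectives a play $\rho$ satisfies. A profile $\sigma$ is an *SPE* if

$$\mathrm g_i(\langle\tau_i,\sigma_{-i}\rangle_h)\le \mathrm g_i(\langle\sigma\rangle_h)$$

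for every history $h$, player $i$ and strategy $\tau_i$. This is expressed by

$$\forall\bar y\ \mathsf G_{\bar y}\bigwedge_{i}\forall z_i\,\big(\Omega_i(z_i,\bar x_{-i})\to\Omega_i(\bar x)\big).\tag{1}$$

Suppose that a distinguished Player $0$ commits to $\sigma_0$. A *$\sigma_0$-history* is a finite prefix of $\langle\sigma\rangle_\varepsilon$ for some profile $\sigma$ containing $\sigma_0$. A *$\sigma_0$-SPE* is a profile containing $\sigma_0$ that satisfies the inequality above for all $\sigma_0$-histories and all $i\ne0$. To express this, take $y_0=x_0$ in (1) and omit $i=0$ from the conjunction.

**Studied problems.**

**Definition 2.** Let $\mathcal A$ be an arena.

- The *model-checking problem* asks whether a given sentence holds in $\mathcal A$.
- The *constrained existence problem* asks, given objectives and $p^-,p^+\in\{0,1\}^\Pi$, whether some SPE $\sigma$ satisfies $p^-\le\mathrm g(\langle\sigma\rangle_\varepsilon)\le p^+$.
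- The *rational synthesis problem* asks, given objectives, whether there is a strategy $\sigma_0$ such that $\langle\sigma\rangle_\varepsilon\in\Omega_0$ for every $\sigma_0$-SPE $\sigma$.

By (1), the last two problems are special cases of the first.

## 3 MSO in a tree and its expansion

In this section we separate the discrete structure of a tree from the order on its branches.

Let $\Gamma$ be a finite alphabet with a distinguished letter $\star$, and let $\lambda:\Gamma^*\to\Lambda$ be a labeling by a finite set. We write $T_\lambda$ for the labeled tree $\Gamma^*$, with one successor relation per letter.

**Definition 3 (Expansion).** Let $D$ be a nonempty linear order and let $\Gamma_D=(\Gamma\setminus\{\star\})\uplus D$. Let $\pi:\Gamma_D^*\to\Gamma^*$ replace each element of $D$ by $\star$. The *expansion* $T_\lambda[D]$ has universe $\Gamma_D^*$. It carries the child relation, unary predicates giving $\lambda(\pi(z))$ and the last letter of $\pi(z)$, and the *sibling order* $\{(zd,zd')\mid d<d'\text{ in }D\}$.

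**Theorem 1.** *From a decision procedure for the MSO theory of $T_\lambda$ and an MSO sentence $\varphi$, one can compute an MSO sentence $\hat\varphi$ such that, for every nonempty linear order $D$,*

$$T_\lambda[D]\models\varphi\iff D\models\hat\varphi .$$

*If $\varphi$ does not mention the sibling order, then $\hat\varphi$ does not mention the order of $D$.*

*Proof.* We first define a graph $H$ inside $(T_\lambda\uplus D)^*$. Its vertices are the sequences $[w]$ and $[w,d]$, of length one and two, with $w\in\Gamma^*$ and $d\in D$. Put $\|[w]\|=w$ and $\|[w,d]\|=w\star$.

A vertex $x$ is labeled by $\lambda(\|x\|)$ and by the last letter of $\|x\|$. It has an edge to $[\|x\|\gamma]$ for each $\gamma\neq\star$, and an edge to $[\|x\|,d]$ for each $d\in D$. Finally, $[w,d]<[w,d']$ when $d<d'$. These relations are first-order definable in $(T_\lambda\uplus D)^*$, by formulas that do not depend on $D$.

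The finite paths of $H$ from $[\varepsilon]$ correspond bijectively to the words $z\in\Gamma_D^*$, and the endpoint $x$ of the path for $z$ satisfies $\|x\|=\pi(z)$. Hence $T_\lambda[D]$ is the tree of these paths.

This tree is MSO-definable in $H^*$. A sequence starting with $[\varepsilon]$ is a path iff, for each of its prefixes $zxy$, the edge relation of $H^*$ holds between the clone $zxx$ and $zxy$. The labels and the sibling order are those of $H^*$.

We now translate $\varphi$ backwards. Two applications of (K1) give a sentence about $T_\lambda\uplus D$. By (K2), it is equivalent to a Boolean combination of sentences about $T_\lambda$, which we evaluate, and sentences about $D$. The result is $\hat\varphi$. If the sibling order is not used, we omit the order from all signatures. ∎

## 4 Objectives with a horizon

An objective may require every event of $[0,1)$ to be repeated exactly one time unit later. The relevant past then contains arbitrarily many dates, and clock regions do not record them. We show that a tree with a decidable theory does.

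Fix an arena and finitely many objectives with horizon $N$. Let $\Gamma=E\uplus\{\circ,\star\}$.

### 4.1 Slots and codes

Let $h$ be a timed word with $n$ events. A date $s>t_n$ is *critical* for $h$ in each of the following cases:

- $s\le N$ and $s-t_j\in\mathbb N$ for some $0\le j\le n$;
- $s>N$, and either $s$ is an integer or some clock would have an integer value at date $s$ if no further event occurred.

Put $s_0=t_n$, and let $s_1<s_2<\cdots$ be the critical dates. They belong to $\mathbb T$ and tend to infinity. The *slots* of $h$ are the points $s_j$ and the open intervals $(s_j,s_{j+1})$.

**Definition 4 (Code).** The *block* of an event $(e,t)$ that follows $h$ is $\circ^je$ if $t=s_j$, and $\circ^j{\star}e$ if $s_j<t<s_{j+1}$. The *code* of a timed word is the concatenation of the blocks of its events.

Thus $\circ$ means "wait until the next critical date", and $\star$ means "wait for a positive time, but less than that". Over either domain, every sequence of blocks is the code of some timed word.

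**Theorem 2.** *One can construct a labeling $\lambda:\Gamma^*\to\Lambda$ by a finite set, independent of $\mathbb T$, with the following properties.*

1. *Let $\Omega$ be one of the objectives, or the set of plays. One can compute an ω-regular language $L_\Omega$, independent of $\mathbb T$, such that an infinite timed word $\rho$ is in $\Omega$ iff the branch $\mathrm{code}(\rho)$, read with its labels, is in $L_\Omega$.*
2. *The MSO theory of $T_\lambda$ is decidable, uniformly in the arena and the objectives.*

The idea is to sort the events by the fractional parts of their dates. This can be done with a queue that is rotated once per time unit, hence at most $N$ times.

### 4.2 Folding a timed word

A *column* is a word that starts with the symbol $\#$ and continues with letters from $(E\times\{0,\dots,N-1\})\cup\Gamma$. A *configuration* is a triple $(k,u,v)$, where $0\le k\le N$ is the *level*, $u$ is a nonempty sequence of columns and $v$ is a sequence of columns. The initial configuration is $(0,\#,\varepsilon)$.

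At a level $k<N$, the letters of $\Gamma$ act as follows.

- An edge $e$ appends $(e,k)$ to the last column of $u$.
- The letter $\star$ appends a new column $\#$ to $u$.
- If $v\ne\varepsilon$, the letter $\circ$ moves the first column of $v$ to the end of $u$.
- If $v=\varepsilon$ and $u=u_1\cdots u_r$, the letter $\circ$ leads to $(k+1,u_1,u_2\cdots u_r)$ when $k+1<N$, and to $(N,u,\varepsilon)$ when $k+1=N$.

At level $N$, each letter is appended to the last column of $u$.

For example, let $N=2$. The word $(e,0.6)(e',1.2)(e,1.6)$ has code ${\star}e\ {\circ}{\star}e'\ {\circ}e$. It leads to the columns $\#$, $\#(e',1)$ and $\#(e,0)(e,1)$, which stand for the fractional parts $0$, $0.2$ and $0.6$.

Along the code of an infinite timed word $\rho$, the level eventually stabilizes. From then on $v$ only shrinks, so it stabilizes at some $v_\infty$. Meanwhile $u$, seen as a word, only grows on the right, and converges to an infinite word $u_\infty$. With a new symbol $\dagger$, we put

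$$\mathrm{fold}(\rho)=v_\infty\dagger u_\infty .$$

This definition also covers Zeno words that never reach the horizon.

**Lemma 1.** *For each $\Omega$ as in Theorem 2, one can compute a Büchi automaton $\mathcal B_\Omega$, independent of $\mathbb T$, that accepts $\mathrm{fold}(\rho)$ iff $\rho\in\Omega$.*

Let $\eta$ map a finite word to the reachability relations that it induces between the states of these automata. It is a morphism into a finite monoid $M$. If $w\in\Gamma^*$ leads to the configuration $(k,u,v)$, we define

$$\lambda(w)=(k,\eta(u),\eta(v)).$$

**Lemma 2.** *It is decidable whether a given parity tree automaton accepts $T_\lambda$.*

Both lemmas are proved in Appendix A.

*Proof (of Theorem 2).* Item 2 follows from Lemma 2 and (K3).

For item 1, call a prefix of $\mathrm{code}(\rho)$ *final* if its level is $N$ or if no $\circ$ occurs after it. A final prefix exists, because only finitely many letters $\circ$ are read at each level below $N$.

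Let $(k,u,v)$ be the configuration at a final prefix. Each later letter appends to $u$ a single symbol, which depends only on that letter and on $k$. So $\mathrm{fold}(\rho)$ is $v\dagger u$ followed by a letter-by-letter image of the rest of the code.

An automaton for $L_\Omega$ guesses a prefix and checks that it is final. It obtains from its label the states that $\mathcal B_\Omega$ reaches on $v\dagger u$, and then simulates $\mathcal B_\Omega$ from one of them. ∎

Since the finite runs are the finite prefixes of plays, being a finite run also depends only on the code.

## 5 Application to Timed Games

### 5.1 Strategy Logic

**Theorem 3.** *Model checking Strategy Logic on concurrent timed games over $\mathbb T$, with objectives as in Definition 1, is many-one equivalent to the MSO theory of $D_{\mathbb T}$. Hence it is decidable over $\mathbb Q_{\ge0}$ and undecidable over $\mathbb R_{\ge0}$.*

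*The lower bound holds for a fixed arena with two players, one clock and only time-divergent plays, and for formulas with two reachability objectives and no temporal operator.*

*Proof (upper bound).* Take the labeling $\lambda$ given by Theorem 2 for the objectives in the formula, and let $D=D_{\mathbb T}$. In the code of a timed word, replace the letter $\star$ that stands for a date $t\in(s_j,s_{j+1})$ by

$$\frac{t-s_j}{s_{j+1}-s_j}\in D .$$

This identifies the finite timed words with the nodes of $T_\lambda[D]$ in $(\circ^*(E\cup DE))^*$. It identifies the infinite ones with the branches in $(\circ^*(E\cup DE))^\omega$. The map $\pi$ gives back the code. The following notions are then MSO-definable in $T_\lambda[D]$, by formulas that do not depend on $\mathbb T$.

- *Plays and objectives* are definable by Theorem 2. So are finite runs, moves and active players.
- *The order $\prec$* on the moves after $h$ is lexicographic. Compare first the numbers of letters $\circ$, by the prefix relation. If they are equal, a block without an element of $D$ comes first, and two elements of $D$ are compared by the sibling order. If the dates are equal, compare the edges.
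- *A strategy* $\sigma_i$ is represented by the set of all runs $h\,\sigma_i(h)$. These sets are characterized by two conditions. Their members are runs ending with an edge of Player $i$, and each run at which he is active has exactly one extension by a single event in the set.
- *The outcome* of sets $(X_i)_{i\in\Pi}$ from $h$ is the play through $h$ that, from $h$ on, always takes the $\prec$-least move leading into $\bigcup_iX_i$.

Strategy quantifiers thus become set quantifiers, and temporal operators become quantifiers over the prefixes of a definable branch. By induction, a sentence of Strategy Logic becomes an MSO sentence about $T_\lambda[D]$. Theorems 1 and 2 turn it into a sentence about $D$. ∎

*Proof (lower bound).* Consider the following arena, with initial location $\ell_0$ and one clock $c$. The edge *ask* comes first in the priority order.

| Edge | Owner | Source | Target | Guard | Reset |
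|---|---|---|---|---|---|
| *ask* | 1 | $\ell_0$ | $\ell_1$ | $0<c<1$ | none |
| *stop* | 2 | $\ell_0$ | $\ell_2$ | true | $c$ |
| *yes*, *no* | 2 | $\ell_1$ | $\ell_2$ | $c=1$ | $c$ |
| *tick* | 2 | $\ell_2$ | $\ell_2$ | $c=1$ | $c$ |

Every play is time-divergent. Let $\mathrm{Ask}$ and $\mathrm{Yes}$ be the objectives "*ask* occurs" and "*yes* occurs".

For strategies $x$ of Player 1 and $y$ of Player 2, let $t(x)$ and $t(y)$ be the dates that they propose at $\varepsilon$. Then $t(x)$ ranges over $D_{\mathbb T}$ and $t(y)$ ranges over $\mathbb T$. Moreover, $\mathrm{Ask}(x,y)$ holds iff $t(x)\le t(y)$. As in [20], we order the strategies of one player by testing them against those of the other:

$$t(x)\le t(x')\iff\forall y\,\big(\mathrm{Ask}(x',y)\to\mathrm{Ask}(x,y)\big).$$

For the implication from right to left, take $t(y)=t(x')$.

Next, associate with $y$ the set

$$P(y)=\{t\in D_{\mathbb T}\mid t\le t(y)\text{ and }y\text{ plays }\textit{yes}\text{ after }(\textit{ask},t)\}.$$

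Every subset of $D_{\mathbb T}$ has this form, as one sees by taking $t(y)=1$. Furthermore, $t(x)\in P(y)$ iff $\mathrm{Yes}(x,y)$ holds.

Given an MSO sentence about $D_{\mathbb T}$, replace its element variables by strategy variables of Player 1, and its set variables by strategy variables of Player 2. Express order, equality and membership with the formulas above. The translation preserves truth. We conclude by (K5). ∎

In particular, the translation of "every nonempty set with an upper bound has a least upper bound" holds in this arena over the reals and fails over the rationals. The region graph is the same in both cases. The lower bound uses the race between *ask* and *stop*, and the next result shows that a race is needed.

**Theorem 4.** *On a turn-based arena, every sentence of Strategy Logic, with objectives as in Definition 1, has the same truth value over $\mathbb Q_{\ge0}$ and $\mathbb R_{\ge0}$. This value is computable.*

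*Proof.* Exactly one player is active after each finite run, so outcomes can be defined without $\prec$. The MSO sentence of the previous proof then does not mention the sibling order. By Theorem 1, we obtain one sentence about $D_{\mathbb T}$ viewed as a set without structure. All infinite sets without structure have the same MSO theory, because all infinite atomic Boolean algebras are elementarily equivalent. Theorem 3 computes the value over $\mathbb Q_{\ge0}$. ∎

### 5.2 Subgame perfect equilibria

We now return to concurrent games. The logic distinguishes the two domains, but our two equilibrium problems do not.

**Theorem 5.** *On concurrent timed games with objectives as in Definition 1, the constrained existence problem and the rational synthesis problem each have the same answer over $\mathbb Q_{\ge0}$ and $\mathbb R_{\ge0}$. Hence both are decidable over $\mathbb R_{\ge0}$.*

It is enough to treat rational synthesis. Indeed, add a Player $0$ who owns no edge and whose objective is that the gain profile violates the constraints. The constrained existence problem then has a positive answer iff the rational synthesis problem has a negative one.

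The difficulty is that a controller designed for rational dates must be extended to irrational ones without creating a bad equilibrium. We let it react at an irrational date as it does at suitable rational dates just before. This works because a player who can preempt the others can still do so when they act later. The proof, in Appendix B, rests on the following zero-sum game.

Fix $\sigma_0$. A *$\sigma_0$-proposal* at $h$ is a proposal in which Player $0$, if active, plays $\sigma_0(h)$. A move is *possible* if it is the minimum of some $\sigma_0$-proposal. For a $\sigma_0$-proposal $\bar m$ and a move $a$, let $\mathrm{Susp}(\bar m,a)$ be the set of players $i$ such that $a$ is the minimum of a $\sigma_0$-proposal that differs from $\bar m$ at most in component $i$. In particular, $0\in\mathrm{Susp}(\bar m,a)$ iff $a=\min\bar m$.

**Definition 5 (Prover game).** A round of the game $\mathcal P(\sigma_0)$ starts at a pair $(h,p)$, where $h$ is a $\sigma_0$-history and $p\in\{0,1\}^\Pi$ is a *promise*.

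1. Prover chooses a $\sigma_0$-proposal $\bar m$.
2. Challenger chooses a possible move $a$ and a set $S\subseteq\mathrm{Susp}(\bar m,a)$.
3. Prover chooses a promise $p'$ such that $p'_i\le p_i$ for all $i\in S$, and $p'=p$ if $0\in S$.

The next round starts at $(ha,p')$. The rounds build a play $\rho$, and Prover wins if both of the following conditions hold.

- **(W1)** If $0\in S$ in all but finitely many rounds, then $\mathrm g(\rho)$ is the eventual value of the promise.
- **(W2)** For each $i\ne0$, if $i\in S$ and $p_i=0$ in all but finitely many rounds, then $\rho\notin\Omega_i$.

**Proposition 1.** *There is a $\sigma_0$-SPE whose outcome has gain profile $p$ iff Prover wins $\mathcal P(\sigma_0)$ from $(\varepsilon,p)$.*

### 5.3 Complexity results

**Theorem 6.** *Suppose that each objective is given as a Boolean formula over the conditions "some edge of $F$ occurs", "edges of $F$ occur infinitely often" and "time diverges", where $F\subseteq E$. Then the constrained existence problem on concurrent timed games is EXPTIME-complete, over either domain.*

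*Proof.* The problem is EXPTIME-hard for turn-based reachability games [5, Theorem 3]. Strategies in [5] read sequences of states, whereas ours read runs. Both games have the same reachable quotient by regions, so their SPEs have the same gain profiles by [5, Theorem 1].

For the upper bound, eliminate time divergence by Remark 1, and add a Player $0$ with no edge and a trivial objective. By Proposition 1, it suffices to solve the Prover game for each initial promise.

Let $\nu$ be the clock valuation after $h$, and let $d_i$ be the delay in the move $m_i$. Call two positions of the same kind *equivalent* if they agree on the following data.

- At $(h,p)$: the location, the set of edges used so far, the region of $\nu$, and $p$.
- At $(h,p,\bar m)$: the same data, the edges of $\bar m$, the regions of the valuations $\nu+d_i$, and the order and equalities among $0$ and the $d_i$.
- At $(ha,p,S)$: the data of $(ha,p)$, the edge of $a$, and $S$.

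This equivalence is a bisimulation. To see this, cut the delays from $\nu$ at $0$ and at the points where the region changes. This gives a finite sequence of points and open intervals, and the associated sequence of regions depends only on the region of $\nu$.

Hence, if $\nu$ and $\nu'$ are in the same region, there is an increasing bijection $\psi$ of $\mathbb T$ such that $\nu+d$ and $\nu'+\psi(d)$ are in the same region for all $d$. For equivalent positions of the second kind, we can also require $\psi(d_i)=d_i'$. The map $\psi$ sends moves to moves and preserves $\prec$. It therefore preserves proposals, possible moves, suspects and successor regions.

The quotient game thus has the same winner. Let $r$ be the number of regions. Each class of the first kind has at most $(|E|\,r\,(|\Pi|+1))^{|\Pi|}$ successors, so the quotient has exponentially many vertices. It can be built in exponential time, using one rational valuation per region and $2|\Pi|+1$ sample delays per open interval.

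Prover's winning condition is a Boolean combination of polynomially many, say $k$, conditions of the form "this set of vertices is visited infinitely often". If the quotient has $n$ vertices, latest appearance records [25] give a parity game with $n\cdot k^{O(k)}$ vertices and $O(k)$ priorities. It is solved in time $(n\cdot k^{O(k)})^{O(k)}$, which is exponential in the input. ∎

### 5.4 Time bounds, Zenoness and remaining questions

*Time bounds.* Definition 1 covers reachability before a deadline. It also covers "some prefix ending before date $N$ is accepted by a given nondeterministic timed automaton", the same condition for a formula of metric temporal logic, and their complements. The horizon cannot be dropped. Without it, the one-player sentence $\forall x\,\Omega(x)$ would express universality of timed automata, which is undecidable [2].

*Zenoness.* Following [1], one may require Player $i$ to satisfy $\Omega_i$ if time diverges, and to have only finitely many of his moves executed otherwise. This transformation stays within the class of Theorem 6, and so do parity conditions. Constrained existence thus remains in EXPTIME for parity objectives when a player who blocks time loses.

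*Remaining questions.* The procedures of Theorems 3 to 5 are non-elementary, and we have not determined the complexity of rational synthesis. Our undecidability proof uses arbitrary sets of reals. The Borel monadic theory of the real order is decidable [17], but we do not know whether Strategy Logic becomes decidable when restricted to Borel strategies.

## References

1. L. de Alfaro, M. Faella, T. A. Henzinger, R. Majumdar, M. Stoelinga. The element of surprise in timed games. CONCUR 2003.
2. R. Alur, D. L. Dill. A theory of timed automata. Theor. Comput. Sci. 126, 1994.
3. J. Arias, W. Jamroga, W. Penczek, L. Petrucci, T. Sidoruk. Strategic (timed) computation tree logic. arXiv:2302.13405, 2023.
4. P. Bouyer, R. Brenguier, N. Markey. Nash equilibria for reachability objectives in multi-player timed games. CONCUR 2010.
5. T. Brihaye, A. Goeminne. On subgame perfect equilibria in turn-based reachability timed games. arXiv:2006.10491, 2020.
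6. T. Brihaye, F. Laroussinie, N. Markey, G. Oreiby. Timed concurrent game structures. CONCUR 2007.
7. V. Bruyère, C. Grandmont, N. Meunier, J.-F. Raskin. Subgame perfection in graph games with ω-recognizable preference relations. arXiv:2609.22906, 2026.
8. V. Bruyère, J.-F. Raskin, A. Reynouard, M. van den Bogaard. The non-cooperative rational synthesis problem for subgame perfect equilibria and omega-regular objectives. arXiv:2412.08547, 2024.
9. K. Chatterjee, T. A. Henzinger, N. Piterman. Strategy logic. Inf. Comput. 208, 2010.
10. B. Courcelle, I. Walukiewicz. Monadic second-order logic, graph coverings and unfoldings of transition systems. Ann. Pure Appl. Logic 92, 1998.
11. Y. Gurevich, S. Shelah. Monadic theory of order and topology in ZFC. Ann. Math. Logic 23, 1982.
12. T. A. Henzinger, V. S. Prabhu. Timed alternating-time temporal logic. FORMATS 2006.
13. M. Jenkins, J. Ouaknine, A. Rabinovich, J. Worrell. Alternating timed automata over bounded time. LICS 2010.
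14. M. Jenkins, J. Ouaknine, A. Rabinovich, J. Worrell. The Church synthesis problem with metric. CSL 2011.
15. O. Kupferman, G. Perelli, M. Y. Vardi. Synthesis with rational environments. Ann. Math. Artif. Intell. 78, 2016.
16. F. Laroussinie, N. Markey. Augmenting ATL with strategy contexts. Inf. Comput. 245, 2015.
17. S. Manthe. The Borel monadic theory of order is decidable. arXiv:2410.00887, 2024.
18. N. Meunier. PhD thesis, Université de Mons, 2016.
19. F. Mogavero, A. Murano, G. Perelli, M. Y. Vardi. Reasoning about strategies: on the model-checking problem. ACM Trans. Comput. Log. 15, 2014.
20. F. Mogavero, A. Murano, G. Perelli, M. Y. Vardi. Reasoning about strategies: on the satisfiability problem. arXiv:1611.08541, 2016.
21. J. Ouaknine, A. Rabinovich, J. Worrell. Time-bounded verification. CONCUR 2009.
22. M. O. Rabin. Decidability of second-order theories and automata on infinite trees. Trans. Amer. Math. Soc. 141, 1969.
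23. O. Serre. Note on winning positions on pushdown games with ω-regular conditions. Inf. Process. Lett. 85, 2003.
24. S. Shelah. The monadic theory of order. Ann. of Math. 102, 1975.
25. W. Thomas. Languages, automata, and logic. Handbook of Formal Languages, vol. 3, 1997.
26. I. Walukiewicz. Monadic second-order logic on tree-like structures. Theor. Comput. Sci. 275, 2002.
27. W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. Theor. Comput. Sci. 200, 1998.

## A Proofs of Section 4

### A.1 Proof of Lemma 1

A prefix of $\mathrm{code}(\rho)$ determines the events $(e_1,t_1)\dots(e_n,t_n)$ read so far and a *current date* $t$. This date is $s_j$ after $j$ letters $\circ$ of the current block, and it is $t_{n+1}$ after a letter $\star$.

> **Invariant.** While $t<N$, the level is $\lfloor t\rfloor$. The columns of $uv$ correspond, in increasing order, to the distinct fractional parts of $t_0,\dots,t_n,t$. The last column of $u$ is that of $t$. Each column lists the events with its fractional part in chronological order, tagged with their integer parts.

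The invariant holds initially, and an edge letter preserves it. The letter $\star$ creates a fractional part strictly between the current one and the next one, or between the current one and $1$ if $v$ is empty. The letter $\circ$ advances to the next existing fractional part, or to the next integer if $v$ is empty. So both preserve it as well. Level $N$ is entered exactly when $t$ reaches $N$.

Call an event *early* if its date is less than $N$, and *late* otherwise. Early events correspond to the letters $(e,k)$ of $\mathrm{fold}(\rho)$, and late events to its letters $e\in E$. Let $\sqsubset$ order the positions as in $u_\infty v_\infty$. This order is definable thanks to $\dagger$. By (K3), it suffices to express $\rho\in\Omega$ in MSO over $\mathrm{fold}(\rho)$.

**Objectives.** In chronological order, the early events come first, sorted by tag and then by $\sqsubset$. The late events follow, sorted by $\sqsubset$.

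For early events $\alpha$ and $\beta$, we have $\mathrm{frac}(t_\alpha)<\mathrm{frac}(t_\beta)$ iff $\alpha\sqsubset\beta$ and some $\#$ lies between them. We have $\mathrm{frac}(t_\alpha)=0$ iff $\alpha$ is in the first column of $u_\infty$. Together with the tags, these relations determine all metric atoms. The sentence defining $\Omega$ can therefore be translated atom by atom.

**Plays.** That the edges form a path from the initial location is expressed with the chronological order. The guard of an early event compares its date with the dates of last resets or with $0$, so it is expressed as above.

For late events, let $K$ be the largest constant in the guards. The *fine region* at date $t$, for the clock valuation $\nu$, consists of:

- the numbers $\min(\lfloor\nu(c)\rfloor,K+1)$, for all clocks $c$;
- the order and equalities among $0$, $\mathrm{frac}(t)$ and all the $\mathrm{frac}(\nu(c))$.

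There are finitely many fine regions, and they determine the truth of guards. The fine region at date $N$, before any late event, is determined by the tags and the relative columns of the last early resets. So it is definable.

After date $N$, the critical dates are exactly those at which $\mathrm{frac}(t)$ or some $\mathrm{frac}(\nu(c))$ vanishes. Hence each of the letters $\circ$, $\star$ and $e$ updates the fine region deterministically. These letters are copied into $u_\infty$, so an MSO formula can follow the updates and check all late guards.

None of these formulas depends on $\mathbb T$. ∎

### A.2 Proof of Lemma 2

Replace every column by its image under $\eta$. Configurations become triples $(k,u,v)$ with $u\in M^+$ and $v\in M^*$. Appending a symbol to the last column becomes a multiplication of the last letter of $u$. Such a triple still determines the labeled subtree below it.

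Let $Q$ be the set of states of the tree automaton, and let $\mathrm{Acc}(k,u,v)\subseteq Q$ be the set of states from which it accepts this subtree. For $u=b_1\cdots b_r\in M^+$, put

$$f_N(u)=\mathrm{Acc}(N,u,\varepsilon),\qquad f_k(u)=\mathrm{Acc}(k,b_1,b_2\cdots b_r)\quad\text{for }k<N.$$

For $k<N$, the $\circ$-child of $(k,u,\varepsilon)$ is thus accepted exactly from the states of $f_{k+1}(u)$.

> **Claim.** For each $k$, one can construct a deterministic finite automaton with output that computes $f_k:M^+\to2^Q$.

The lemma follows, since $T_\lambda$ is accepted iff the initial state belongs to $f_0(\eta(\#))$. We prove the claim by downward induction. Within one level, $v$ behaves as a stack that is only popped, and the argument is a simple case of the regularity of winning regions in pushdown games [23].

**Level $N$.** The subtree depends only on the product of $u$, and it is the unfolding of a finite graph with vertex set $M$. So $f_N(u)$ is obtained from this product by solving a finite parity game.

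**Level $k<N$.** Let $\mathcal F$ compute $f_{k+1}$. The *summary* $\mathrm{sum}(u)$ of $u=u'b$ consists of the state of $\mathcal F$ after $u'$, the product of $u'$, and the letter $b$. Summaries range over a finite set $\Sigma$. A summary determines the product of $u$ and the set $f_{k+1}(u)$. It can be updated when the last letter of $u$ is multiplied by an element of $M$, and when a letter $b$ is appended. We write $\varsigma\cdot b$ for the latter update of a summary $\varsigma$.

By induction on the length of $v$, we construct functions $W_v:\Sigma\to2^Q$ such that

$$\mathrm{Acc}(k,u,v)=W_v(\mathrm{sum}(u))\quad\text{for all }u.\tag{2}$$

Consider the acceptance game of the tree automaton from $(k,u,v)$. Stop it the first time that direction $\circ$ is taken, and declare as winner the player who wins from the position reached. This does not change the winner, because the parity condition is prefix-independent and the game is determined.

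Before the stop, $k$ and $v$ are constant. The labels depend only on the current summary $\varsigma$ and on the product of $v$. Suppose that direction $\circ$ is taken from summary $\varsigma$ and leads to state $q$.

- If $v=\varepsilon$, the automaton wins iff $q$ belongs to the value of $f_{k+1}$ determined by $\varsigma$.
- If $v=bv'$, it wins iff $q\in W_{v'}(\varsigma\cdot b)$, by the induction hypothesis.

The stopped game is therefore the unfolding of a finite parity game whose rounds start in $\Sigma\times Q$. Solving that game defines $W_v$ and gives (2).

This construction computes $W_{bv'}$ from $b$, $W_{v'}$ and the product of $v'$. Hence a finite automaton with states in $(2^Q)^\Sigma\times M$ computes $W_v$ by reading $v$ from right to left. Finally,

$$f_k(b_1\cdots b_r)=W_{b_2\cdots b_r}(\mathrm{sum}(b_1)).$$

Regular languages are effectively closed under reversal, so $f_k$ is also computed by an automaton that reads from left to right. ∎

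## B Proofs of Section 5

### B.1 Proof of Proposition 1

Let $\sigma$ be a $\sigma_0$-SPE. At $h$, Prover promises $\mathrm g(\langle\sigma\rangle_h)$ and proposes the moves given by $\sigma$.

These promises are legal. If $0\in S$, then $\langle\sigma\rangle_{ha}=\langle\sigma\rangle_h$. If $i\in S$ and $i\neq0$, then Player $i$ can obtain $\langle\sigma\rangle_{ha}$ by changing only his move at $h$, so $p'_i\le p_i$.

Under the premise of (W1), we have $\rho=\langle\sigma\rangle_h$ for all long enough prefixes $h$, so (W1) holds. Under the premise of (W2), the play $\rho$ results from a deviation of Player $i$ from some $h$ with $\mathrm g_i(\langle\sigma\rangle_h)=0$. This deviation is not profitable, so (W2) holds.

Conversely, fix a winning strategy of Prover from $(\varepsilon,p)$, and let Challenger always choose $S=\mathrm{Susp}(\bar m,a)$. Each $\sigma_0$-history $h$ then determines a unique sequence of rounds, hence a promise $p(h)$ and a proposal. These proposals define a profile $\sigma$ containing $\sigma_0$. The other players' moves at the remaining runs are chosen arbitrarily.

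Along $\langle\sigma\rangle_h$, we have $0\in S$ in every round after $h$. So the promise stays equal to $p(h)$, and (W1) gives $\mathrm g(\langle\sigma\rangle_h)=p(h)$.

Suppose that $i\ne0$ and $p_i(h)=0$. Along any deviation of Player $i$ from $h$, we have $i\in S$ in every round, so his promise stays $0$. By (W2), he loses. Thus $\sigma$ is a $\sigma_0$-SPE with gain profile $p$. ∎

### B.2 Proof of Theorem 5

We describe solutions by certificates with finitely many colors, and then transport a certificate from one domain to the other.

**First step: certificates.** By Theorem 2 and (K3), each $\Omega_i$ is recognized by a deterministic parity automaton that reads labeled codes. For a nonempty run $h$, let $\chi_i(h)$ be the largest priority seen while it reads the last block of $\mathrm{code}(h)$. The tuple $\chi(h)$ ranges over a finite set and depends only on the code. The values of $\chi$ along a play determine its gain profile by parity conditions.

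Prover's winning condition is therefore an ω-regular property of the sequence of triples $(\chi(ha),S,p')$. Fix a deterministic parity automaton for it, the same for both domains, whose states also store the current promise. Let $Q$ be its set of states. It has one initial state for each initial promise, and we let $Q_0$ consist of those with $p_0=0$.

With this automaton, $\mathcal P(\sigma_0)$ becomes a parity game whose rounds start at pairs $(h,q)$. Let $\mathrm{Next}(ha,q,S)$ be the set of states that Prover can reach by a legal choice of $p'$. It depends on $ha$ only through its code. By Proposition 1 and (K4), $\sigma_0$ is a solution iff Challenger wins from $(\varepsilon,q)$ for all $q\in Q_0$.

A *certificate* for $\sigma_0$ assigns sets $Z(h)\subseteq Q$ and $R(h)\subseteq Q\times2^\Pi$ to the $\sigma_0$-histories, subject to the following conditions.

- **(C1)** We have $Q_0\subseteq Z(\varepsilon)$, and $\mathrm{Next}(ha,q,S)\subseteq Z(ha)$ whenever $(q,S)\in R(ha)$.
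- **(C2)** Let $h_0,h_1,\dots$ be $\sigma_0$-histories, each extending the previous one by one move. If $(q_n,S_n)\in R(h_{n+1})$ and $q_{n+1}\in\mathrm{Next}(h_{n+1},q_n,S_n)$ for all $n$, then $q_0q_1\cdots$ is winning for Challenger.
- **(C3)** For every $q\in Z(h)$ and every $\sigma_0$-proposal $\bar m$ at $h$, there are a possible move $a$ and a set $S\subseteq\mathrm{Susp}(\bar m,a)$ such that $(q,S)\in R(ha)$.

The strategy $\sigma_0$ is a solution iff it has a certificate. Given a certificate, Challenger answers according to (C3). He can do so forever by (C1), and he wins by (C2).

Conversely, take a positional strategy of Challenger that wins from his whole winning region. Let $Z(h)$ be the set of $q$ such that he wins from $(h,q)$. Put $(q,S)$ in $R(ha)$ if $q\in Z(h)$ and the strategy answers $(a,S)$ to some proposal at $(h,q)$. Conditions (C1) and (C3) follow from the definitions. Since the strategy is positional, every sequence in (C2) comes from a play that is consistent with it and starts in the winning region. So (C2) holds too.

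**Second step: cells.** Let $\sigma_0$ have a certificate $(Z,R)$ over one domain. Over the other domain, we build a strategy $\sigma_0'$ and a map $f$ from $\sigma'_0$-histories to $\sigma_0$-histories that preserves codes and prefixes. Then $(Z\circ f,R\circ f)$ inherits (C1) and (C2), and only (C3) has to be ensured. At runs that are not $\sigma'_0$-histories, $\sigma'_0$ is arbitrary.

Put $f(\varepsilon)=\varepsilon$, and suppose that $f(h')=h$ has been defined. Match the slots of $h$ and $h'$ in order. Being a run depends only on the code. So each edge is enabled either throughout two matching slots or nowhere in them.

If Player $0$ is active, let $\sigma'_0(h')$ have the same edge as $\sigma_0(h)$, and a date in the matching slot. If these two slots are open intervals, split each into the chosen date and the two open intervals around it. We call the resulting points and open intervals *cells*. The cells of $h$ and $h'$ still match.

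Whether a given player has a move after $a$ in the order $\prec$ depends only on the edge and the cell of $a$, because an open cell has no last point. It follows that whether $a$ is possible also depends only on its edge and its cell.

An active player $i\ne0$ belongs to $\mathrm{Susp}(\bar m,a)$ iff one of the following holds:

- $a$ is a move of Player $i$, and $a\prec m_j$ for all active $j\ne i$;
- $a$ is the least of the moves $m_j$ with $j\ne i$, and Player $i$ has a move after $a$.

Player $0$ and the inactive players belong to it iff $a=\min\bar m$. This gives two properties.

- **(S1)** The set $\mathrm{Susp}(\bar m,a)$ depends only on the edges and cells of these moves, and on the order and equalities among their dates. The dependence is the same at $h$ and at $h'$.
- **(S2)** If $a$ is not a component of $\bar m$, then postponing components of $\bar m$ other than $m_0$ removes no player from $\mathrm{Susp}(\bar m,a)$.

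The *color* of a date $t$ after $h$ is the function $e\mapsto R(h(e,t))$, defined on the edges $e$ such that $(e,t)$ is possible. There are finitely many colors. It remains to choose a cell-preserving map $\theta$ from the dates after $h'$ to the dates after $h$, and to put

$$f(h'(e,t))=h\,(e,\theta(t))$$

for each possible move $(e,t)$. On cells that are points, $\theta$ is forced.

**Third step: from real to rational time.** Suppose that $\sigma_0$ is given over the reals. In each open cell of $h$, choose a countable set $J$ that contains a dense subset of each color class. This is possible because every set of reals is separable. Then $J$ is dense in the cell, so it is order-isomorphic to the matching rational cell. Let $\theta$ be such an isomorphism onto $J$.

Take $q\in Z(h)$ and a $\sigma'_0$-proposal $\bar m'$ at $h'$. Its image $\bar m$ under $\theta$ is a $\sigma_0$-proposal at $h$, and (C3) provides an answer $(a,S)$.

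If the date of $a$ is not in the image of $\theta$, then it lies in an open cell and differs from all dates of $\bar m$. We replace it by a point of $J$ with the same color, close enough to keep its position relative to these dates. By (S1), this is still a valid answer. Its preimage under $\theta$ is a valid answer to $\bar m'$, again by (S1). So (C3) holds at $h'$.

**Fourth step: from rational to real time.** Suppose that $\sigma_0$ is given over the rationals. Embed each cell of $h$ densely into the matching real cell of $h'$ by an increasing affine map. Call the points of the image *old*, and identify them with their preimages. Let $\theta$ be the identity on old points.

Let $t$ be any other point. There are finitely many colors, so some color occurs at old points arbitrarily close to $t$ **on its left**. Let $\theta(t)$ be an old point of the same cell with such a color.

Take $q\in Z(h)$ and a $\sigma'_0$-proposal $\bar m'$ at $h'$. Move each date $t$ of $\bar m'$ that is not old slightly to the left, to an old point with the color of $\theta(t)$. This can be done while preserving the cells, and the order and equalities among the dates. We obtain a $\sigma_0$-proposal $\bar m$ at $h$, and (C3) provides an answer $(a,S)$. There are two cases.

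- If $a=m_j$ for some $j$, we answer $(m'_j,S)$. By (S1), we have $S\subseteq\mathrm{Susp}(\bar m',m'_j)$. By the choice of colors, $R(f(h'm_j'))=R(hm_j)$, and this set contains $(q,S)$.
- Otherwise we answer $(a,S)$, viewing $a$ as a move at $h'$. The proposal $\bar m'$ is obtained from $\bar m$ by postponing moves, so (S1) and (S2) give $S\subseteq\mathrm{Susp}(\bar m',a)$. The date of $a$ is old, so $f(h'a)=ha$ and $(q,S)\in R(f(h'a))$.

So (C3) holds at $h'$ in this direction too.

A solution over either domain thus yields a solution over the other. Decidability follows from Theorem 3 over $\mathbb Q_{\ge0}$. ∎
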